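# Inner and outer bounds on the linear multiple unicast rates guaranteed by a full cut vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Ramamoorthy asked which rates two unicast sessions are sure to achieve when only the minimum cuts between sets of sources and sets of terminals are specified. We study how much such an analysis can deliver for $K$ sessions on a directed acyclic network with unit capacity edges. We treat the *full* cut vector, in which any $a$ sources and any $a$ terminals have minimum cut $a$. For this cut vector, routing and linear precoding over a fixed generic scalar code both guarantee only sum rate 1. We construct linear codes of sum rate $\Omega(\log^2K/(\log\log K)^4)$ in every such network. Conversely, for each prime $p$ we construct such a network in which all vector linear codes of characteristic $p$ have sum rate $O(p\log^2K)$. For fixed $p$, we determine the entire guaranteed linear region within a factor $O((\log\log K)^5)$. A further network limits the linear sum rate to $O(\log^4K)$ over all finite fields at once. The outer bounds do not cover nonlinear codes.

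## I. Introduction

Minimum cuts determine what network coding can achieve for multicast [1], [2]. They do not do so for multiple unicast, where two sessions are already as hard as any number [3]. One can still ask which rates are achievable in *every* network with given cut values.

Huang and Ramamoorthy [4] studied this question for two sessions. They collected the minimum cuts between source subsets and terminal subsets into a cut vector. They then enlarged a multicast region by precoding at the sources, with a generic linear code inside the network. Erez and Feder [5] had earlier given a different region, and Xu et al. [6] found one containing both. For three sessions, Das et al. [7] used interference alignment to reach half of each session's minimum cut, under algebraic conditions on the network. These results leave open how much cut information is worth when there are many sessions.

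In this work we answer this for linear codes and the cut vector

$$k_{I-J}=\min(|I|,|J|)\qquad\text{for all sets } I \text{ of sources and } J \text{ of terminals.}\tag{1}$$

This is the entrywise largest cut vector possible when each source and each terminal is attached by one unit edge. A crossbar switch has it, and serves all $K$ sessions at rate 1. Networks satisfying (1) are the edge-disjoint version of Valiant's superconcentrators [8].

Let $R_p(K)$ be the largest common rate that linear codes of characteristic $p$ can approach in every acyclic network satisfying (1). We prove that for $K\ge16$,

$$\frac{c\,\log^2K}{K(\log\log K)^4}\ \le\ R_p(K)\ \le\ \frac{C\,p\,\log^2K}{K},\tag{2}$$

with absolute constants $c,C>0$. The method of [4], applied to (1), gives rate $1/K$. In a fixed characteristic it can therefore be improved by a factor $(\log K)^{2-o(1)}$, and by no more than $O(\log^2K)$. Choosing the field after seeing the network cannot raise this factor beyond $O(\log^4K)$. The results are asymptotic, and we have not optimized the constants.

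Section II sets up the model. Section III derives the achievable region, and Section IV constructs the networks that give the outer bounds. Section V relates the results to earlier work.

## II. System Model

A network is a finite directed acyclic graph $G=(V,E)$ with unit capacity edges, possibly parallel. Session $i\in[K]=\{1,\dots,K\}$ has source $s_i$ and terminal $t_i$. These $2K$ nodes are distinct, no edge enters a source, and no edge leaves a terminal.

For nonempty $I,J\subseteq[K]$, let $k_{I-J}$ be the minimum cut from $\{s_i:i\in I\}$ to $\{t_j:j\in J\}$. It equals the largest number of edge-disjoint paths between these sets. The network has the *full cut vector* if (1) holds.

In a linear code of block length $b$ over a finite field $F$, source $s_i$ holds a message $X_i\in F^{b_i}$. Each edge carries a vector in $F^b$ that depends linearly on the data available at its tail. Terminal $t_i$ must recover $X_i$ by a linear map, and its rate is $R_i=b_i/b$.

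Let $\mathcal C_p(G)$ be the closure of the set of rate vectors of linear codes in characteristic $p$. A code over an extension of $GF(p)$ is also a code over $GF(p)$ with the same rates. Hence $\mathcal C_p(G)$ is convex, by timesharing. The *guaranteed regions* are

$$\mathcal G_p=\bigcap_G\mathcal C_p(G),\qquad \mathcal G_*=\bigcap_G\ \overline{\operatorname{conv}}\ \bigcup_p\mathcal C_p(G),$$

where $G$ ranges over all $K$-session networks with the full cut vector. The code may depend on $G$. In $\mathcal G_*$ the field may depend on $G$ as well.

We write $\log$ for the base 2 logarithm. Our bounds use the regions

$$\mathcal P_\gamma=\Big\{R\in\mathbb R_{\ge0}^K:\ \sum_{i\in I}R_i\le\big(\log(2|I|)\big)^\gamma\ \text{ for all nonempty } I\subseteq[K]\Big\}.$$

## III. Achievable rate region for the full cut vector

Each session has a path, so timesharing achieves the *base region*

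$$\mathcal B=\{R\ge0:\ R_1+\dots+R_K\le1\}.$$

To go beyond it, we serve many sessions with a few shared symbols and cancel the resulting interference through other parts of the network. As in multicommodity flow theory [9], we account for the use of edges by giving them lengths.

Fix a network with the full cut vector and the field $GF(p)$. Give each source one symbol, and write $X=(X_1,\dots,X_K)^T$. A *transmission* is a scalar linear code on an edge set $D$, after which each $t_i$ forms a linear combination $(HX)_i$ of the symbols it received. We call $H$ the matrix of the transmission.

Let $\ell:E\to\mathbb R_{\ge0}$ satisfy $\sum_e\ell(e)=1$. A transmission on $D$ costs $\ell(D)=\sum_{e\in D}\ell(e)$. Define $\operatorname{cost}(H)$ as the least total cost of a list of transmissions whose matrices add up to $H$. Cost is subadditive and is unchanged by negation.

**Lemma 3.1 (Cost Lemma).** If the identity matrix has cost at most $\Lambda$ for every $\ell$, then $(1/\Lambda,\dots,1/\Lambda)\in\mathcal C_p(G)$.

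*Proof.* Since $p$ copies of a transmission cancel, we need only consider lists with fewer than $p$ copies of each. There are finitely many such lists. By the minimax theorem, some probability distribution on the lists that add up to the identity uses each edge at most $\Lambda$ times on average. The numbers of uses are integers, so the distribution can be taken rational, with common denominator $N$.

Run $N$ lists in these proportions on fresh source symbols. For each list, $t_i$ adds up the symbols it formed and obtains the symbol of $s_i$. Every session receives $N$ symbols, and no edge carries more than $N\Lambda$. ∎

We now fix $\ell$ and assume that $K$ exceeds a sufficiently large absolute constant. Set

$$h=\lceil\log K\rceil^6,\qquad m=\Big\lfloor\frac{\log K}{100\log h}\Big\rfloor .$$

Then $m=\Theta(\log K/\log\log K)$, and

$$m\ge4,\qquad h\ge m^6,\qquad h^m\le K^{0.01}.\tag{3}$$

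Let $d(u,v)$ be the length of a shortest directed path from $u$ to $v$. The *distance* of an ordered pair of sessions $(j,i)$ is $d(s_j,t_i)$. The pair is *near* if its distance is at most $1/h$. A matrix $H$ goes *from $A$ to $B$* if $H_{ij}=0$ unless $j\in A$ and $i\in B$. Four facts will be used repeatedly.

**Lemma 3.2.**

(a) A matrix whose only nonzero entry is $H_{ij}$ has cost at most $d(s_j,t_i)\le1$.

(b) Suppose that $D\subseteq E$ contains paths from every $s_j$, $j\in A$, to a node $w$, and from $w$ to every $t_i$, $i\in B$. Then every matrix from $A$ to $B$ of rank at most $r$ has cost at most $r\,\ell(D)$.

(c) If $|A|,|B|\ge a$ for a positive integer $a$, then some pair in $A\times B$ has distance at most $1/a$.

(d) Among $N$ paths, each of length greater than $1/h$, at least $N/h$ share an edge.

*Proof.* For (a), route along a shortest path.

For (b), it suffices to treat a rank one matrix $\alpha\beta^T$. Choose in $D$ a tree directed from the sources to $w$ and a tree directed from $w$ to the terminals. These trees are edge-disjoint because $G$ is acyclic. The first adds up the symbols $\beta_jX_j$, the second distributes the sum, and $t_i$ multiplies it by $\alpha_i$.

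For (c), there are $a$ edge-disjoint paths by (1), and their total length is at most 1.

For (d), let $N_e$ count the paths through $e$. Then $\max_eN_e\ge\sum_e\ell(e)N_e>N/h$. ∎

### A. Interference within a group

Interference along a near pair is cheap to cancel. If many sessions were pairwise near in both directions, they could share a single symbol. Lemma 3.2(c), however, supplies near pairs only one direction at a time. We therefore need a sparse matrix of low rank in which no two sessions interfere with each other in both directions.

**Lemma 3.3 (One-Way Interference Lemma).** For every integer $\nu\ge1$ there is an integer matrix $M$ of order $n=4^\nu$ such that:

(i) $M_{aa}=1$ for all $a$, and $M_{ab}M_{ba}=0$ for $a\ne b$;

(ii) over every field, $M$ has rank at most $r=(\nu+2)2^{\nu-1}$;

(iii) each index $a$ has at most $(\nu+1)2^\nu$ *neighbors*, that is, indices $b\ne a$ with $M_{ab}\ne0$ or $M_{ba}\ne0$.

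*Proof.* The indices are pairs $(x,y)$ of binary strings of length $\nu$. Write $x_{<k}$ for the first $k-1$ bits of $x$, and $y_{>k}$ for the last $\nu-k$ bits of $y$. Define

$$M_{(x,y),(x',y')}=\mathbf 1[y=y']-\sum_{k=1}^{\nu}\mathbf 1\big[x_{<k}=x'_{<k},\ x_k=1,\ x'_k=0,\ y_{>k}=y'_{>k}\big].$$

Order strings lexicographically. If $y=y'$, the sum equals $\mathbf 1[x>x']$, so the entry is $\mathbf 1[x\le x']$. If $y\ne y'$, the entry vanishes unless $x>x'$. This proves (i).

The term $\mathbf 1[y=y']$ consists of $2^\nu$ all-one blocks. The $k$th term of the sum consists of $2^{\nu-1}$ all-one blocks, one for each value of $(x_{<k},y_{>k})$. Adding ranks gives (ii).

The first term relates $(x,y)$ to fewer than $2^\nu$ other indices. The $k$th term relates it, in either direction, only to indices with $x'_{<k}=x_{<k}$, $x'_k\ne x_k$ and $y'_{>k}=y_{>k}$. There are $2^{\nu-k}2^k=2^\nu$ of these, which gives (iii). ∎

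Take the largest $\nu$ with $(\nu+1)2^\nu\le m$, and fix the corresponding $M$, $n$ and $r$. Each index has at most $m$ neighbors. Since $(\nu+2)2^{\nu+1}>m$, we also have

$$n\le m^2,\qquad \frac rn=\frac{\nu+2}{2^{\nu+1}}\le\frac{(\nu+2)^2}{m}\le\frac{\log^2(4m)}m.\tag{4}$$

A *group* is a set of $n$ distinct sessions $\phi(a)$, labeled by the indices of $M$, such that $(\phi(b),\phi(a))$ is near whenever $a\ne b$ and $M_{ab}\ne0$. We find groups by greedy embedding, in the manner of [10].

**Lemma 3.4 (Embedding Lemma).** Every set $W$ of at least $K^{1/4}$ sessions contains a group.

*Proof.* Let $U$ be a set of at least $2h$ sessions. Call $j$ exceptional for $U$ if $(j,i)$ is near for fewer than $|U|/(2h)$ elements $i\in U$. There are fewer than $h$ exceptional sessions. Otherwise, $h$ of them would have no near pair to at least $|U|/2\ge h$ elements of $U$, contrary to Lemma 3.2(c). The same holds with the direction reversed.

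Assign the indices one at a time. Each unassigned index $b$ has a candidate set $U_b$, initially $W$. To assign $a$, choose an unused session $\phi(a)\in U_a$ that is not exceptional, in the required direction, for the set $U_b$ of any unassigned neighbor $b$. By Lemma 3.3(i), each neighbor requires only one direction. Then restrict each such $U_b$ to the sessions that form the required near pair with $\phi(a)$.

A candidate set shrinks at most $m$ times, each time by a factor of at most $2h$. By (3), its size stays at least $K^{1/4}/(2h)^m\ge K^{0.23}$. This exceeds both $2h$ and the number of excluded choices, which is at most $mh+n$. So every step is possible. ∎

### B. Interference between groups

A group needs only $r$ shared symbols for its $n$ sessions. We gain a further factor of order $m$ by letting $m$ groups use the same $r$ symbols. This requires cheap connections between the groups.

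Say that there is a *trunk* from $A$ to $B$ if some nodes $u,v$ satisfy

$$d(s_j,u)\le\frac1h\ \ (j\in A),\qquad d(u,v)\le\frac2m,\qquad d(v,t_i)\le\frac1h\ \ (i\in B).$$

A trunk remains a trunk when $A$ and $B$ are replaced by subsets.

**Lemma 3.5 (Trunk Lemma).** Let $|A|,|B|\ge K^{1/4}$, and suppose that at least a fraction $2/h$ of the pairs in $A\times B$ are not near. Then there is a trunk from some $A'\subseteq A$ to some $B'\subseteq B$ with $|A'|\ge|A|/(2h^3)$ and $|B'|\ge|B|/(2h^3)$.

*Proof.* Let $\theta$ be the fraction of pairs in $A\times B$ with distance greater than $1/m$. We bound $\theta$ by the Kővári–Sós–Turán argument [11]. Draw $j_1,\dots,j_m$ from $A$ and $i$ from $B$, independently and uniformly. By convexity, all $m$ pairs $(j_k,i)$ have distance greater than $1/m$ with probability at least $\theta^m$. When the $j_k$ are distinct, Lemma 3.2(c) leaves fewer than $m$ such values of $i$. Hence

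$$\theta^m\le\frac{m^2}{|A|}+\frac m{|B|}\le2m^2K^{-1/4}<h^{-m}.$$

So $\theta<1/h$, and at least $|A||B|/h$ pairs have distance in $(1/h,1/m]$.

Choose a shortest path for each of these pairs. By Lemma 3.2(d), at least $|A||B|/h^2$ of the paths pass through one node $w$. Their endpoints give sets $A_0\subseteq A$ and $B_0\subseteq B$ with $|A_0|\ge|A|/h^2$ and $|B_0|\ge|B|/h^2$.

For each $j\in A_0$, fix a path from $s_j$ to $w$ of length at most $1/m$. If at least half of these paths have length at most $1/h$, take their sessions as $A'$ and put $u=w$.

Otherwise, truncate each longer path just after the edge at which its length first exceeds $1/h$. By Lemma 3.2(d), at least $|A_0|/(2h)$ of the truncated paths share an edge. Take their sessions as $A'$, and let $u$ be the tail of that edge.

In both cases $d(s_j,u)\le1/h$ for $j\in A'$, and $d(u,w)\le1/m$. The reversed argument gives $B'$ and $v$, with $d(w,v)\le1/m$. ∎

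Call two disjoint sets of sessions *coupled* if, in each of the two directions between them, either there is a trunk or all pairs are near. This property also passes to subsets.

**Lemma 3.6 (Peeling Lemma).** Every set $S$ of at least $K^{1/3}$ sessions contains a group $Q$ and a set $S'$ coupled to $Q$, with $|S'|\ge|S|/h^7$.

*Proof.* Take disjoint $A,B\subseteq S$, each of size at least $|S|/3$. Whenever a direction between them has no trunk and has at least a fraction $2/h$ of pairs that are not near, shrink $A$ and $B$ by Lemma 3.5. This happens at most twice, so both sizes remain at least $|S|/(12h^6)\ge2K^{1/4}$.

For the final sets, call $j\in A$ and $i\in B$ *bad partners* if they fail to be near in a direction that has no trunk. There are at most $4|A||B|/h$ bad pairs. Hence at least half the members of $A$ have at most $8|B|/h$ bad partners each. By Lemma 3.4, these members contain a group $Q$.

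Delete from $B$ all bad partners of members of $Q$, and call the remainder $S'$. It is coupled to $Q$. Since $8n/h\le1/2$, we have $|S'|\ge|S|/(24h^6)\ge|S|/h^7$. ∎

### C. The achievable region

**Theorem 3.7.** There is an absolute constant $c>0$ such that, for every prime $p$ and every $K\ge16$, the region $\mathcal G_p$ contains the point at which all sessions have rate

$$\frac{c\,\log^2K}{K(\log\log K)^4}.$$

*Proof.* For bounded $K$ this follows from the base region, with $c$ small enough. So let $K$ be large, fix $G$ and $\ell$ as above, and put

$$g=\frac{m^2}{8\log^2(4m)}=\Theta\!\left(\frac{\log^2K}{(\log\log K)^4}\right).$$

Let $\mathrm{Id}_Q$ be the diagonal matrix with ones on $Q$ and zeros elsewhere. We claim that every set $S$ of at least $\sqrt K$ sessions contains a nonempty $Q$ with

$$\operatorname{cost}(\mathrm{Id}_Q)\le|Q|/g.\tag{5}$$

If $(i,i)$ is near for some $i\in S$, take $Q=\{i\}$, since $h\ge g$. Otherwise, Lemma 3.2(d) gives $S_0\subseteq S$ with $|S_0|\ge|S|/h$, whose sessions have $s_i$–$t_i$ paths through one common node.

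Apply Lemma 3.6 $m$ times, starting from $S_0$ and continuing each time inside the set $S'$. This is allowed because, by (3), every set has size at least $\sqrt K/h^{7m+1}\ge K^{0.42}$. We obtain disjoint groups $Q_1,\dots,Q_m$ such that $Q_a$ is coupled to $Q_{>a}=Q_{a+1}\cup\dots\cup Q_m$. Let $Q$ be their union, so that $|Q|=mn\le m^3$.

Let $H$ be the matrix from $Q$ to $Q$ whose $m^2$ blocks, indexed by pairs of groups, all equal $M$. Its rank is at most $r$. Using the common node and $D=E$ in Lemma 3.2(b), we get $\operatorname{cost}(H)\le r$. Now write

$$H=\mathrm{Id}_Q+H_0+\sum_{a=1}^{m-1}(H_a+H'_a).$$

Here $H_0$ holds the off-diagonal entries of the diagonal blocks. The matrix $H_a$ is the part of $H$ from $Q_a$ to $Q_{>a}$, and $H'_a$ is the part from $Q_{>a}$ to $Q_a$.

All nonzero entries of $H_0$ lie on near pairs, so $\operatorname{cost}(H_0)\le|Q|^2/h\le1$.

Each $H_a$ and $H'_a$ has rank at most $r$. If its direction has a trunk, Lemma 3.2(b) bounds its cost by $r(2/m+|Q|/h)\le3r/m$. If not, all its pairs are near, and its cost is at most $n|Q|/h\le1/m$. Therefore

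$$\operatorname{cost}(\mathrm{Id}_Q)\le r+1+2m\cdot\frac{3r}m\le8r\le\frac{mn}g,$$

where the last step is (4). This proves (5).

Remove such sets $Q$ from $[K]$ until fewer than $\sqrt K$ sessions remain, and route the remaining sessions at cost at most 1 each. The identity matrix then has cost at most $K/g+\sqrt K\le2K/g$. Since $\ell$ was arbitrary, Lemma 3.1 gives the common rate $g/(2K)$. ∎

Timesharing among subsets of the sessions now gives unequal rates.

**Corollary 3.8.** There is an absolute constant $c'>0$ such that, for every prime $p$ and every $K\ge16$,

$$\frac{c'}{(\log\log K)^5}\,\mathcal P_2\ \subseteq\ \mathcal G_p .$$

*Proof.* Put $\Gamma=\log\log K$ and $\psi(k)=\log^2(2k)$. Any $k$ of the sessions again have the full cut vector. By Theorem 3.7, or by the base region if $k<16$, they achieve the common rate $c_1\psi(k)/(k\Gamma^4)$ for an absolute constant $c_1>0$.

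Let $R\in\mathcal P_2$, ordered so that $R_1\ge\dots\ge R_K$, and put $R_{K+1}=0$. Then $R$ is the sum over $k$ of the vectors that give rate $R_k-R_{k+1}$ to the first $k$ sessions. The total time these vectors require is

$$\frac{\Gamma^4}{c_1}\sum_k(R_k-R_{k+1})\frac k{\psi(k)}\ \le\ \frac{\Gamma^4}{c_1}\sum_k\frac{R_k}{\psi(k)},$$

because $k/\psi(k)\le\sum_{i\le k}1/\psi(i)$.

Since $R\in\mathcal P_2$, the indices with $2^j\le\psi(k)<2^{j+1}$ have total rate at most $2^{j+1}$. They contribute at most 2 to the last sum. There are $O(\Gamma)$ values of $j$, so the total time is $O(\Gamma^5)$. ∎

## IV. Outer bounds for the full cut vector

We now construct networks with the full cut vector in which linear codes can do little more. Each consists of a bottleneck together with side edges. The side edges make all the cuts full, but they give little help in cancelling interference.

Let $\Phi$ be a $K\times K$ matrix with ones on its diagonal, and let $w$ be a positive integer. The network $G(\Phi,w)$ has internal nodes $x$, $y$, and $s'_i,t'_i$ for $i\in[K]$. Its edges are:

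- $s_i\to s'_i\to x$ and $y\to t'_i\to t_i$, for each $i$;
- $w$ parallel edges from $x$ to $y$;
- a side edge $s'_j\to t'_i$ whenever $\Phi_{ij}=0$.

A submatrix is *zero-free* if none of its entries is zero. The rank argument in the next lemma is the known product bound for fitting matrices of a graph and its complement. See [12] for its use in index coding, and [13], [14] for vector versions.

**Lemma 4.1 (Bottleneck Lemma).** Let $\Phi$ have entries in $\mathbb Z$ or in $GF(p)$, and suppose that its zero-free square submatrices have order at most $w$. Then $G(\Phi,w)$ has the full cut vector. Moreover, let $F$ be a finite field, of characteristic $p$ in the second case. Every linear code over $F$ satisfies

$$\sum_{i\in I}R_i\le w\cdot\operatorname{rank}_F\Phi[I,I]\qquad\text{for all } I\subseteq[K].$$

*Proof.* The single edges at the sources and terminals give $k_{I-J}\le\min(|I|,|J|)$. For the reverse inequality we may assume $|I|=|J|$. Take a maximal matching of side edges from $I$ to $J$. The unmatched indices form a zero-free square submatrix, so at most $w$ remain on each side. Connect these through the bottleneck.

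Now consider a linear code of block length $b$. The bottleneck carries a vector $Z=\sum_jP_jX_j\in F^{wb}$. Everything received by $t_i$ is a linear function of $Z$ and of the messages $X_j$ with $\Phi_{ij}=0$. Decoding therefore gives an identity

$$X_i=U_iZ+\sum_{j:\,\Phi_{ij}=0}W_{ij}X_j .$$

Comparing coefficients shows that $\Phi_{ij}U_iP_j$ is the identity for $j=i$ and is zero for $j\ne i$.

Let $\rho=\operatorname{rank}_F\Phi[I,I]$, and write $\Phi_{ij}=\alpha_i^T\beta_j$ with $\alpha_i,\beta_j\in F^\rho$ for $i,j\in I$. Then

$$(\alpha_i^T\otimes U_i)(\beta_j\otimes P_j)=\Phi_{ij}U_iP_j .$$

So the identity matrix of order $\sum_{i\in I}b_i$ factors through a space of dimension $\rho wb$. Hence $\sum_{i\in I}b_i\le\rho wb$. ∎

It remains to make both $w$ and the rank small. We sample $\Phi$ from a large inner product matrix, using a counting argument of the kind found in Ramsey constructions [15], [16]. For a positive integer $k$, put

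$$L=\lceil\ln(128k^4)\rceil=O(\log 2k),\qquad\mu=2e^{-L}\le\frac1{64k^4}.$$

**Lemma 4.2 (Sampling Lemma).** Let $\Psi$ be a matrix with rows and columns indexed by a finite set $\Omega$, and let $0<q<1$. Suppose that:

(i) all rows and columns contain the same positive number of entries equal to 1;

(ii) whenever $\mathcal U,\mathcal V\subseteq\Omega$ both have density at least $\mu$, at least a fraction $q$ of the entries of $\Psi[\mathcal U,\mathcal V]$ are zero.

Then there are $u_i,v_i\in\Omega$, $i\in[k]$, such that the matrix $(\Psi(u_i,v_j))$ has ones on its diagonal and has no zero-free square submatrix of order $4\lceil L/q\rceil$.

*Proof.* Put $z=\lceil L/q\rceil$. Choose the pairs $(u_i,v_i)$ independently and uniformly among the positions of the ones of $\Psi$. Fix disjoint $I,J\subseteq[k]$ of size $2z$. By (i), the elements $u_i$ for $i\in I$ and $v_j$ for $j\in J$ are independent and uniform on $\Omega$.

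Reveal the $u_i$, $i\in I$, one at a time. Let $\mathcal V$ be the set of $v$ with $\Psi(u_i,v)\ne0$ for all $u_i$ revealed so far. Call a step *slow* if $\mathcal V$ has density at least $\mu$ before the step and loses less than a fraction $q$ of its elements. Given the past, a step is slow with probability less than $\mu$. Otherwise the choices of $u_i$ that make it slow would form a set $\mathcal U$ violating (ii).

Since $(1-q)^z<\mu$, the final $\mathcal V$ can have density at least $\mu$ only if at least $z$ steps were slow. This has probability at most $4^z\mu^z$. If the final density is less than $\mu$, then all $v_j$, $j\in J$, lie in $\mathcal V$ with probability at most $\mu^{2z}$.

Hence the probability that some disjoint $I,J$ of size $2z$ index a zero-free submatrix is at most

$$k^{4z}(4^z\mu^z+\mu^{2z})\le2(4k^4\mu)^z\le2\cdot16^{-z}<1 .$$

Finally, every submatrix of order $4z$ contains one of order $2z$ whose row and column index sets are disjoint. ∎

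To constrain a given set $I$ of $k$ sessions, place the sampled matrix on $I\times I$. Complete it to a block diagonal $K\times K$ matrix $\Phi$ by an identity block. This creates no new zero-free square submatrix of order greater than 1. Lemmas 4.1 and 4.2 then give a network with the full cut vector in which

$$\sum_{i\in I}R_i\le4\lceil L/q\rceil\cdot\operatorname{rank}_F\Psi .\tag{6}$$

### A. Fixed characteristic case

**Theorem 4.3.** There is an absolute constant $C$ with the following property. For every prime $p$ and every nonempty $I\subseteq[K]$, some network with the full cut vector forces

$$\sum_{i\in I}R_i\le Cp\log^2(2|I|)$$

for all linear codes of characteristic $p$. Consequently $\mathcal G_p\subseteq Cp\,\mathcal P_2$.

*Proof.* Let $k=|I|$ and $\rho=3L+4$. Take $\Omega=GF(p)^\rho\setminus\{0\}$ and $\Psi(u,v)=u\cdot v$. This matrix has rank at most $\rho$, and each row and column contains $p^{\rho-1}$ ones.

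Let $\mathcal U,\mathcal V$ have density at least $\mu$ in $\Omega$. Each then has at least $e^{-L}p^\rho$ elements. Let $\omega$ be a primitive complex $p$th root of unity. For nonzero $a\in GF(p)$, the matrix $(\omega^{a\,u\cdot v})$ on $GF(p)^\rho$ has orthogonal rows, so its operator norm is $p^{\rho/2}$. Its average over $\mathcal U\times\mathcal V$ therefore has modulus at most

$$\frac{p^{\rho/2}}{\sqrt{|\mathcal U||\mathcal V|}}\le e^Lp^{-\rho/2}\le\frac1{2p}.$$

The indicator of $u\cdot v=0$ is $\frac1p\sum_{a\in GF(p)}\omega^{a\,u\cdot v}$. So at least a fraction $q=1/(2p)$ of the entries of $\Psi[\mathcal U,\mathcal V]$ are zero. Now (6) gives $\sum_{i\in I}R_i\le8pL(3L+4)$. ∎

Theorems 3.7 and 4.3 prove (2). Together with Corollary 3.8, they give

$$\frac{c'}{(\log\log K)^5}\,\mathcal P_2\ \subseteq\ \mathcal G_p\ \subseteq\ Cp\,\mathcal P_2\qquad(K\ge16).$$

### B. Arbitrary field case

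The network above depends on $p$. To handle all fields with one network, we need an integer matrix $\Psi$. We obtain it from an estimate on the discrete cube, analogous to the sampling theorem of Klartag and Regev on the sphere [17].

For $T\subseteq[\rho]$ and $u\in\{\pm1\}^\rho$, let $\chi_T(u)=\prod_{j\in T}u_j$. For a real function $f$ on the cube, let $\hat f(T)=\mathbb E[f\chi_T]$ under the uniform measure. We use Bonami's hypercontractive inequality [18, Ch. 9]: for $0\le\delta\le1$,

$$\sum_T\delta^{|T|}\hat f(T)^2\le\big(\mathbb E|f|^{1+\delta}\big)^{2/(1+\delta)}.\tag{7}$$

**Lemma 4.4.** Let $\rho=128L^2$, and let $\Omega$ consist of the vectors in $\{\pm1\}^\rho$ with an even number of entries $-1$. If $\mathcal U,\mathcal V\subseteq\Omega$ both have density at least $\mu$, then at least a fraction $1/(16L)$ of the pairs in $\mathcal U\times\mathcal V$ satisfy $u\cdot v=0$.

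*Proof.* Call a vector of the cube balanced if its entries add up to zero. The balanced vectors have density $\eta=\binom\rho{\rho/2}2^{-\rho}\ge1/\sqrt{2\rho}=1/(16L)$.

Let $\lambda_{|T|}$, $f_T$ and $g_T$ be the averages of $\chi_T$ over the balanced vectors, over $\mathcal U$ and over $\mathcal V$, respectively. We have $u\cdot v=0$ exactly when the coordinatewise product of $u$ and $v$ is balanced. By Fourier expansion, the fraction we seek equals

$$\eta\sum_T\lambda_{|T|}f_Tg_T .\tag{8}$$

Since $4$ divides $\rho$, the character $\chi_{[\rho]}$ equals 1 on the balanced vectors as well as on $\Omega$. Complementary sets $T$ therefore contribute equally to the sum in (8), and $\emptyset$ and $[\rho]$ contribute 1 each. It suffices to show that the terms with $0<|T|\le\rho/2$ have total absolute value at most $1/2$.

Every balanced vector $u$ satisfies $\sum_T\chi_T(u)\xi^{|T|}=(1-\xi^2)^{\rho/2}$. Hence $\lambda_j=0$ for odd $j$, and

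$$|\lambda_{2j}|=\binom{\rho/2}j\Big/\binom\rho{2j}\le\binom{\rho/2}j^{-1}\le\Big(\frac{2j}\rho\Big)^j .$$

Let $\alpha\ge e^{-L}$ be the density of $\mathcal U$ in the whole cube, and put $f=\mathbf 1_{\mathcal U}/\alpha$. Then $\hat f(T)=f_T$, and the right side of (7) equals $\alpha^{-2\delta/(1+\delta)}$. Taking $\delta=j/L$ and $\delta=1$ gives, respectively,

$$\sum_{|T|=2j}f_T^2\le\Big(\frac{eL}j\Big)^{2j}\quad(1\le j\le L),\qquad\qquad\sum_Tf_T^2\le e^L .$$

The same bounds hold for the $g_T$. By Cauchy–Schwarz, for $1\le j\le L$ the terms with $|T|=2j$ contribute at most

$$\Big(\frac{2j}\rho\Big)^j\Big(\frac{eL}j\Big)^{2j}=\Big(\frac{e^2}{64j}\Big)^j\le8^{-j}.$$

For $L<j\le\rho/4$, we have $|\lambda_{2j}|\le\binom{\rho/2}L^{-1}\le(64L)^{-L}$. These terms together contribute at most $e^L(64L)^{-L}\le1/7$. The total is at most $2/7$, as required. ∎

**Theorem 4.5.** There is an absolute constant $C'$ with the following property. For every nonempty $I\subseteq[K]$, some network with the full cut vector forces

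$$\sum_{i\in I}R_i\le C'\log^4(2|I|)$$

for all linear codes over all finite fields. Consequently $\mathcal G_*\subseteq C'\mathcal P_4$.

*Proof.* Let $k=|I|$, take $\rho$ and $\Omega$ from Lemma 4.4, and put $\Psi(u,v)=(u\cdot v)/4$. Two vectors of $\Omega$ differ in an even number of positions, so $\Psi$ is an integer matrix. Its rational rank is at most $\rho$. All its minors of order $\rho+1$ thus vanish, and its rank over every field is at most $\rho$.

Each row and column of $\Psi$ contains $\binom\rho{\rho/2-2}$ ones. Lemma 4.4 supplies $q=1/(16L)$. Now (6) gives $\sum_{i\in I}R_i\le64L^2\cdot128L^2$. This inequality is preserved under convex hulls and closure. ∎

## V. Comparison with existing results

For $K=2$, the full cut vector belongs to the high interference case of [4], and the regions of [4] and [6] both equal $\mathcal B$. Their method gives no more for larger $K$. Attach each source and terminal by one edge, and fix a generic scalar code inside the network. All transfer coefficients $H_{ij}$ are then nonzero. If the sources apply precoding matrices $M_j$ over the same field and over any number of slots, $t_i$ receives $\sum_jH_{ij}M_jX_j$. Decoding at all terminals forces the $M_j$ to be injective with independent column spans, so $\sum_iR_i\le1$.

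Routing also guarantees exactly $\mathcal B$. The network $G(\mathrm{Id},1)$ is the generalized butterfly of [19]. It has the full cut vector, and every $s_i$–$t_i$ path crosses its single bottleneck edge. Theorem 3.7 therefore improves on the guarantees of both methods by an unbounded factor.

The alignment scheme of [7] suggests that rich connectivity might secure a constant fraction of each session's minimum cut. Theorem 4.5 rules this out for linear codes as $K$ grows, including time-varying codes of any block length. For networks with one edge at each source and terminal, it applies to every satisfiable hypothesis consisting only of lower bounds on the cuts $k_{I-J}$, since the full cut vector meets all of them. Upper bounds on cross cuts are a different matter, as they can certify that interference is absent.

The closest earlier outer bound that we know is due to Shanmugam, Asteris and Dimakis [14]. For a given field and any $\delta>0$, they separate the vector linear sum rate by a factor $K^{1-\delta}$ from a relaxation that allows correlated sources. Our rank argument is of the same kind. The new features are that every source–terminal cut is full, that the bound is polylogarithmic and nearly attained in fixed characteristic, and that one network handles all fields. For undirected networks, Cao [20] shows that the worst ratio of the cut bound to the linear capacity is $\Theta(\log K)$ in fixed characteristic. In the directed setting, Theorem 4.3 gives a ratio $\Omega(K/\log^2K)$ for fixed $p$, even with the cut vector of a crossbar.

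Linear codes on digraphs without two-way edges were studied by Gadouleau and Riis [21]. Our embedding step additionally needs the matrix to be very sparse. A matrix of order $n$ and rank $r$ with nonzero diagonal has $\Omega(n^2/r)$ nonzero entries [22], and Lemma 3.3 meets this bound within a factor $O(\log^2n)$ despite the one-way restriction.

Three gaps remain. In fixed characteristic, the bounds differ by a power of $\log\log K$. When the field is free, the exponent of $\log K$ is known only to lie between 2 and 4. For nonlinear codes, the achievable region of Section III still applies, but we have no corresponding outer bound.
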